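\documentclass[12pt,oneside]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\Nash}{\boldsymbol{Nash}}

\begin{document}

\title{Monotone Equilibria on Compact Metric Semilattices without Local Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We consider Bayesian games with bounded payoffs, continuous in the actions, and with atomless ordered type spaces satisfying Reny's conditions. We prove that weak quasi-supermodularity and weak single crossing imply the existence of a monotone pure strategy equilibrium whenever the action spaces are compact metric lattices with a closed order. Local completeness, convexity and continuity of the lattice operations are all unnecessary. If one only knows that monotone best replies exist and are closed under sup, then continuity of the sup suffices, and an example shows that it cannot simply be omitted. We also show that Kakutani's Theorem holds in a compact metrizable topological semilattice exactly when its intervals are path connected, which answers a question of Briec, Liang and Horvath. The existence results come from a strengthening of the KKM Theorem, valid in every compact metric space, in which a set of small diameter is replaced by a set that can be visited by a short tour.

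\section{Introduction}

Suppose that each player $i\in[n]$ has a partially ordered measurable space of types $T_i$, a sup-semilattice of actions $A_i$ and a payoff function $u_i:\prod_jA_j\times\prod_jT_j\to\mathbb{R}$. Let $\mu$ be a probability on $\prod_jT_j$, with marginals $\mu_i$ and with given regular conditional probabilities $\mu(\cdot\mid t_i)$. We call $\mathcal{B}=(u_i,A_i,T_i,\mu)_{i\in[n]}$ a {\bf Bayesian game} if, for all $i$:

\medskip\noindent
$(B1)$ the order of $T_i$ is a measurable subset of $T_i\times T_i$, $\mu_i$ is atomless, and there is a countable set $T_i^0\subset T_i$ such that every set of positive measure contains points $t,t'$ with $t\leqslant t^0\leqslant t'$ for some $t^0\in T_i^0$;

\medskip\noindent
$(B2)$ $A_i$ is a nonempty compact metric space whose order is a closed subset of $A_i\times A_i$;

\medskip\noindent
$(B3)$ $u_i$ is bounded, jointly measurable, and continuous in the actions.

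\medskip\noindent
A cube with the coordinatewise order and a probability density satisfies $(B1)$. Condition $(B2)$ does not imply that the sup is continuous.

A {\bf monotone strategy} is a measurable isotone map $s_i:T_i\to A_i$. Let $M_i$ be the set of monotone strategies, two of them being identified when they agree almost everywhere, and let $M=\prod_iM_i$. The interim payoff against a profile $s$ is
\[
U_i(a,t_i,s)=\int u_i\big(a,s_{-i}(t_{-i}),t\big)\,d\mu(t_{-i}\mid t_i).
\]
We write $B_i(s)$ for the set of {\bf monotone best replies}, that is, of those $b\in M_i$ such that $b(t_i)$ maximizes $U_i(\cdot,t_i,s)$ on $A_i$ for almost all $t_i$. A {\bf monotone Nash point} is a profile $s^\star\in M$ with $s^\star_i\in B_i(s^\star)$ for all $i$. The set of these profiles is $\Nash(\mathcal{B})$.

\medskip
Extending theorems of Athey \cite{athey} and McAdams \cite{mcadams}, Reny \cite{reny} proved that $\Nash(\mathcal{B})\neq\emptyset$ if the sets $B_i(s)$ are nonempty and closed under sup and if one more assumption, his G.5, holds. It asks that each $A_i$ either be a convex subset of a locally convex space, with a convex order, or have a continuous sup and be {\bf locally complete}: all the nonempty subsets of a small enough neighbourhood of a point have their sup close to that point. For compact topological semilattices this is the Lawson property, and it can fail \cite{lawson,gierz}. The purpose of G.5 is to make $M$ an absolute retract, so that the Eilenberg-Montgomery Theorem \cite{em} applies.

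Briec, Liang and Horvath \cite{blh2} met the same obstacle for quasi-Leontief games. They obtain Nash points, through a theorem of Luo \cite{luo}, as soon as the intervals are path connected. For efficient Nash points they need a theorem of Kakutani type. They leave open whether path connected intervals are enough for such a theorem, and they assume the Lawson property instead.

\medskip
In section \ref{secsemi} we prove the tool that removes the obstacle, Theorem \ref{tour}. It holds in every compact metric space and does not involve an order. We deduce that path connectedness of the intervals is necessary and sufficient for Kakutani's Theorem in a compact metrizable topological semilattice.

\medskip
In section \ref{secbayes} we prove the main result, Theorem \ref{main}. It removes both local convexity and local completeness from Reny's theorem. Under the usual ordinal conditions, weak quasi-supermodularity and weak single crossing on lattices, it removes G.5 entirely (Corollary \ref{ordinal}). An example shows that G.5 cannot be removed entirely when the sets $B_i(s)$ are only assumed to be nonempty and closed under sup.

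\section{Games on compact topological semilattices}\label{secsemi}

Chains, homology and cohomology have coefficients in $\mathbb{F}_2=\mathbb{Z}/2\mathbb{Z}$. A simplex is identified with its set of vertices, and $C(K)$ is the chain complex of the simplicial complex $K$. A compact metric space is {\bf acyclic} if it is nonempty and has the \v{C}ech cohomology of a point. An {\bf acyclic map} between compact metric spaces is a set valued map with a closed graph and acyclic values. An $\alpha$-chain of a metric space is a chain of the complex of its finite subsets of diameter at most $\alpha$.

We use three classical facts. For the first two see \cite{begle}; the third is due to Thom \cite{thom}.

\medskip\noindent
$(F1)$ A compact metric space that maps continuously onto a simplex, with acyclic fibers, is acyclic.

\medskip\noindent
$(F2)$ If $Z$ is acyclic then, for all $q\geqslant0$ and $\alpha>0$, there is $\alpha'>0$ such that every reduced $q$-dimensional $\alpha'$-cycle of $Z$ bounds an $\alpha$-chain of $Z$.

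\medskip\noindent
$(F3)$ Every mod $2$ homology class of a finite polyhedron is the image, under a continuous map, of the fundamental class of a closed smooth manifold.

\subsection{A KKM theorem with short tours}

For a finite set $V$ let $\Delta(V)$ be the simplex of probability vectors $\lambda=(\lambda_v)_{v\in V}$, and let $\supp\lambda=\{v:\lambda_v>0\}$. Suppose that $V$ is a fine net in a compact metric space $X$ and that $g:\Delta(V)\to X$ is continuous. The KKM Theorem gives a $\lambda$ such that every point of $\supp\lambda$ is close to $g(\lambda)$. There can be very many of these points, and local convexity or local completeness is what keeps the many small errors from adding up. We will show that the sum of the successive errors can itself be made small.

\medskip
Let $K$ be a finite simplicial complex whose vertices are coloured; adjacent vertices may have the same colour. Let $K^+$ be the complex of the nonempty subsets of the sets $\sigma\cup\tau$, where $\sigma$ and $\tau$ are simplices of $K$ having a colour in common. It contains $K$.

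The first lemma combines two classical ideas. One is that symmetric operations destroy mod $2$ homology, as in the theory of means \cite{sigmon}. The other is the Borsuk-Ulam argument by characteristic classes \cite{cf}.

\begin{lem}\label{kill}
If there are at most $m$ colours and $q\geqslant m+1$, then the inclusion induces the zero map $H_q(K)\to H_q(K^+)$.
\end{lem}

{\it Proof:} By $(F3)$ a class of $H_q(K)$ can be written $f_*[\Sigma]$, where $\Sigma$ is a closed smooth $q$-manifold and $f:\Sigma\to|K|$ is continuous. Let $\varphi_c(x)$ be the sum of the barycentric coordinates of $f(x)$ at the vertices of colour $c$. This defines $\varphi:\Sigma\to\mathbb{R}^m\subset\mathbb{R}^{q-1}$. The set
\[
\Omega=\Big\{(x,y)\in\Sigma\times\Sigma:\sum_c\varphi_c(x)\varphi_c(y)>0\Big\}
\]
is an open neighbourhood of the diagonal. It is invariant under the involution $\iota(x,y)=(y,x)$, and $\varphi(x)\neq\varphi(y)$ outside $\Omega$. The formula $(f(x)+f(y))/2$ defines a continuous map $\Omega/\iota\to|K^+|$ whose composition with the diagonal map $\Sigma\to\Omega/\iota$ is $f$. It is therefore enough to show that the diagonal map sends $[\Sigma]$ to zero in $H_q(\Omega/\iota)$.

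\medskip\noindent
Choose a Riemannian metric. The map $(x,w)\mapsto(\exp_xw,\exp_x(-w))$ identifies a small closed tangent disc bundle with an invariant neighbourhood $E\subset\Omega$ of the diagonal. Then
\[
W=\big((\Sigma\times\Sigma)\setminus\mathrm{int}\,E\big)/\iota
\]
is a compact $2q$-manifold, and its boundary is the projectivized tangent bundle $p:\partial W\to\Sigma$. Let $\xi$ be the line bundle on $W$ associated with the double cover. On each fiber $\mathbb{R}P^{q-1}$ of $p$ it is the tautological bundle.

The odd function $\varphi(x)-\varphi(y)$ is a continuous section of the sum of $q-1$ copies of $\xi$, with no zero on the compact set $W\setminus(\Omega/\iota)$. Approximate it by a smooth section which still has no zero there and which is transverse to the zero section, both on $W$ and on $\partial W$. The zero set $Y$ of this section is a compact $(q+1)$-manifold contained in $\Omega/\iota$, and $\partial Y=Y\cap\partial W$.

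\medskip\noindent
Let $x$ be a regular value of $p_{\mid\partial Y}$. The restriction of the section to $p^{-1}(x)$ is transverse to zero. Modulo $2$, the number of its zeros is
\[
\langle w_1(\xi)^{q-1},[\mathbb{R}P^{q-1}]\rangle=1.
\]
Hence $p_*[\partial Y]=[\Sigma]$. Shrinking the tangent vectors deforms the inclusion of $\partial Y$, within $E/\iota$, to $p$ followed by the diagonal map. The image of $[\Sigma]$ in $H_q(\Omega/\iota)$ is thus the class of $\partial Y$, which is zero.\hfill$\Box$

\bigskip
The next lemma pushes a complex of arbitrary dimension into a complex of bounded dimension. It does so by a chain map. The replacement of continuous approximations by chain maps goes back to Lefschetz, and it is the basis of Cauty's approach to Schauder's conjecture \cite{cauty}.

\begin{lem}\label{push}
Let the vertices of a finite simplicial complex $K$ be partitioned in two ways, into at most $m$ colours and into at most $L$ regions. Let $K_0$ be the $(m+1)$-skeleton of $K$ and let $K_{r+1}=K_r^+$. There is a chain map $\psi:C(K)\to C(K_L)$, equal to the identity on vertices, such that a simplex occurring in $\psi(\sigma)$ meets only regions met by $\sigma$.
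\end{lem}

{\it Proof:} We start with a remark on chain complexes of vector spaces. Let $P\subset Q$, and let $\psi:P\to R$ be a chain map such that $\psi_*$ vanishes on the kernel of $H_*(P)\to H_*(Q)$. Then $\psi$ extends to a chain map on $Q$. Indeed, over a field, homotopy classes of chain maps correspond bijectively to linear maps in homology. So there is a chain map $\psi':Q\to R$ with $\psi-\psi'_{\mid P}=\partial h+h\partial$ for some $h$. Extend $h$ linearly to $Q$ and take $\psi'+\partial h+h\partial$.

\medskip\noindent
For a set $I$ of regions, let $K[I]$ and $K_r[I]$ be the subcomplexes formed by the simplices that meet only regions of $I$. Let $N_r$ be the union of $K_0$ and of the simplices of $K$ that meet at most $r$ regions. We construct $\psi:C(N_r)\to C(K_r)$, with the required property, by induction on $r$. On $N_0=K_0$ it is the identity.

Suppose that $\psi$ is defined on $N_r$ and let $I$ be a set of $r+1$ regions. Put $P=C(N_r\cap K[I])$ and $Q=C(K[I])$. Then $\psi$ maps $P$ into $C(K_r[I])$, and $(K_r[I])^+\subset K_{r+1}[I]$. By Lemma \ref{kill}, the map $P\to C(K_{r+1}[I])$ is zero in homology in all degrees $q\geqslant m+1$. In degrees $q\leqslant m$ the map $H_q(P)\to H_q(Q)$ is injective, since $P$ and $Q$ agree up to degree $m+1$. By the remark, $\psi$ extends to a chain map $Q\to C(K_{r+1}[I])$.

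The simplices on which $\psi$ has just been defined meet exactly the regions of $I$. The extensions for the various $I$ are therefore compatible, and together they define $\psi$ on $N_{r+1}$. Finally $N_L=K$.\hfill$\Box$

\begin{thm}\label{tour}
Let $(X,d)$ be a nonempty compact metric space and let $\varepsilon>0$. There is a nonempty finite set $V\subset X$ with the following property. For every acyclic map $G$ from $\Delta(V)$ to $X$ there exist $\lambda\in\Delta(V)$, $x\in G(\lambda)$ and an enumeration $v^1,\dots,v^N$ of $\supp\lambda$ such that, with $v^{N+1}=x$,
\begin{equation}\label{short}
\sum_{j=1}^Nd(v^j,v^{j+1})\leqslant\varepsilon.
\end{equation}
\end{thm}

{\it Proof:} For a nonempty finite set $S\subset X$ let $\ell(S)$ be the least length of a closed tour through $S$. By the triangle inequality, $\ell$ is nondecreasing for inclusion and
\begin{equation}\label{glue}
\ell(S\cup S')\leqslant\ell(S)+\ell(S')+2d(z,z')\qquad\hbox{for }z\in S,\ z'\in S'.
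\end{equation}
It suffices to find $\lambda$ and $x\in G(\lambda)$ with $\ell(\{x\}\cup\supp\lambda)\leqslant\varepsilon$.

\medskip\noindent
Partition $X$ into $L$ regions of diameter at most $\varepsilon/4$, and put $\delta=2^{-L}\varepsilon/12$. Next partition $X$ into $m$ colours of diameter at most $\delta$, and put $\eta=\delta/(3m+6)$. Choose a finite set $V\subset X$ and a function $\nu:X\to V$ with $d(x,\nu(x))\leqslant\eta$ for all $x$. Let $K$ be the complex of the subsets of $V$ of diameter at most $3\eta$, and let $K_r$ and $\psi$ be given by Lemma \ref{push}. All these complexes are subcomplexes of $\Delta(V)$.

Let $\ell_r$ be the largest value of $\ell$ on a simplex of $K_r$. We have $\ell_0\leqslant3\eta(m+2)=\delta$, and $\ell_{r+1}\leqslant2\ell_r+2\delta$ by (\ref{glue}). Consequently
\begin{equation}\label{ellL}
\ell_L+2\delta\leqslant2^L\cdot3\delta=\varepsilon/4.
\end{equation}

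\medskip\noindent
Now let $G$ be given. For a face $\tau$ of $\Delta(V)$ put
\[
Z_\tau=\{(\lambda,x):\supp\lambda\subset\tau,\ x\in G(\lambda)\},
\]
with a product metric that dominates $d$. By $(F1)$ each $Z_\tau$ is acyclic. Let $k=\dim\Delta(V)$. By $(F2)$ we can choose $\eta=\alpha_k\geqslant\alpha_{k-1}\geqslant\dots\geqslant\alpha_0>0$ such that, for all $\tau$ and all $q<k$, every reduced $q$-dimensional $\alpha_q$-cycle of $Z_\tau$ bounds an $\alpha_{q+1}$-chain of $Z_\tau$.

For a vertex $v$ let $\chi(v)$ be a point of $Z_{\{v\}}$. By induction on the dimension, choose for each face $\tau$ an $\alpha_{\dim\tau}$-chain $\chi(\tau)$ of $Z_\tau$ with $\partial\chi(\tau)=\chi(\partial\tau)$. The function $(\lambda,x)\mapsto\nu(x)$ takes sets of diameter at most $\eta$ to simplices of $K$. Composing it with $\chi$ gives a chain map $\gamma:C(\Delta(V))\to C(K)$. This map takes vertices to vertices, and every vertex of a simplex occurring in $\gamma(\tau)$ is of the form $\nu(x)$ with $(\lambda,x)\in Z_\tau$.

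\medskip\noindent
The chain map $\gamma\psi:C(K)\to C(K)$ takes vertices to vertices and factors through $C(\Delta(V))$. Its trace is therefore $1$ on $H_0(K)$ and $0$ on the other homology groups. By the Hopf trace formula over $\mathbb{F}_2$, some simplex $\sigma$ occurs in $\gamma\psi(\sigma)$. So $\sigma$ occurs in $\gamma(\tau)$ for some simplex $\tau$ of $K_L$ occurring in $\psi(\sigma)$.

Take a vertex $v$ of $\tau$. It lies in the same region as some vertex of $\sigma$, and that vertex is $\nu(x)$ for some $(\lambda,x)\in Z_\tau$. Thus $d(v,x)\leqslant\varepsilon/4+\eta$. From (\ref{glue}) and (\ref{ellL}) we obtain
\[
\ell(\{x\}\cup\supp\lambda)\leqslant\ell(\{x\}\cup\tau)\leqslant\ell_L+\varepsilon/2+2\eta\leqslant\varepsilon.
\]
\hfill$\Box$

\subsection{Fixed points and efficient Nash points}

In this subsection we follow the conventions of \cite{blh2}. A {\bf topological inf-semilattice} has a continuous inf. A subset $C$ is {\bf inf-convex} if it contains the interval $[x\wedge y,x]$ for all $x,y\in C$.

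\begin{lem}\label{metric}
A compact metrizable topological inf-semilattice $X$ has a compatible metric $d$ such that, for all $v^1,\dots,v^{N+1}\in X$,
\begin{equation}\label{infpath}
d(v^1\wedge\dots\wedge v^N,v^{N+1})\leqslant\sum_{j=1}^Nd(v^j,v^{j+1}).
\end{equation}
\end{lem}

{\it Proof:} Given a compatible metric $d_0$, let $d(x,y)$ be the larger of $d_0(x,y)$ and $\max_zd_0(x\wedge z,y\wedge z)$. This metric is compatible because $\wedge$ is uniformly continuous, and it satisfies $d(x\wedge z,y\wedge z)\leqslant d(x,y)$. With $z^j=v^1\wedge\dots\wedge v^j$ we have
\[
d(z^{j+1},v^{j+1})\leqslant d(z^j,v^{j+1})\leqslant d(z^j,v^j)+d(v^j,v^{j+1}),
\]
and (\ref{infpath}) follows by induction.\hfill$\Box$

\bigskip
The following lemma is known. Its first part is the construction of Horvath and Llinares Ciscar \cite{hl}, which rests on a theorem of Brown \cite{brown}.

\begin{lem}\label{known}
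Let $X$ be a compact metrizable topological inf-semilattice with path connected intervals.

\medskip\noindent
$(1)$ For every nonempty finite $V\subset X$ there is a continuous map $\beta:\Delta(V)\to X$ such that, for all $\lambda$, $\bigwedge\supp\lambda\leqslant\beta(\lambda)\leqslant v$ for some $v\in\supp\lambda$.

\medskip\noindent
$(2)$ Every nonempty closed inf-convex set $C\subset X$ is acyclic.
\end{lem}

{\it Proof:} For $\emptyset\neq S\subset V$ the set $P_S=\bigcup_{v\in S}[\bigwedge S,v]$ is a path connected sub-semilattice with least element $e=\bigwedge S$. The inf is constant on $P_S\times\{e\}$ and on $\{e\}\times P_S$, so it induces the trivial map on the homotopy groups of $P_S\times P_S$. Its composition with the diagonal map is the identity. Hence $P_S$ has trivial homotopy groups. Since $P_S$ increases with $S$, we can define $\beta$ skeleton by skeleton so that $\beta(\Delta(S))\subset P_S$.

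\medskip\noindent
The set $C$ is a compact connected semilattice with a least element $e$. Suppose that $q\geqslant1$ is the least positive degree with $H^q(C)\neq0$. By the K\"unneth formula, a class of $H^q(C\times C)$ is determined by its restrictions to $C\times\{e\}$ and $\{e\}\times C$. So the inf induces zero on $H^q(C)$, and composing with the diagonal map gives a contradiction.\hfill$\Box$

\begin{thm}\label{kakutani}
For a nonempty compact metrizable topological inf-semilattice $X$ the following statements are equivalent:

\medskip\noindent
$(1)$ the intervals of $X$ are path connected;

\medskip\noindent
$(2)$ every set valued map from $X$ to itself with a closed graph and nonempty inf-convex values has a fixed point.

\medskip\noindent
If they hold then every acyclic map from $X$ to itself has a fixed point.
\end{thm}

{\it Proof:} Assume $(1)$ and let $F$ be an acyclic map. Take the metric of Lemma \ref{metric}. Given $\varepsilon>0$, take $V$ from Theorem \ref{tour} and $\beta$ from Lemma \ref{known}, and apply Theorem \ref{tour} to $G=F\circ\beta$. Put $y=\beta(\lambda)$ and $z=\bigwedge\supp\lambda$. By (\ref{short}) and (\ref{infpath}) we have, for some $v\in\supp\lambda$,
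\[
x\in F(y),\qquad z\leqslant y\leqslant v,\qquad d(z,x)\leqslant\varepsilon,\qquad d(v,x)\leqslant\varepsilon.
\]
Let $\varepsilon$ tend to $0$ along a sequence for which $x\to x^\star$ and $y\to y^\star$. The order is closed, so $x^\star\leqslant y^\star\leqslant x^\star$. The graph of $F$ is closed, so $x^\star\in F(x^\star)$. By Lemma \ref{known} this also proves $(2)$.

\medskip\noindent
Assume $(2)$. Suppose that $[a,b]=\{a,b\}$ for some $a<b$, and let $F(x)$ be the set of the points of $\{a,b\}$ that are farthest from $x$. Then $F$ has a closed graph, nonempty inf-convex values and no fixed point. So no such pair exists. It follows that, for $a<b$, a maximal chain of $[a,b]$ is a compact metrizable chain without jumps, that is, an arc from $a$ to $b$. Hence every point of an interval is joined to its least element by a path within the interval.\hfill$\Box$

\bigskip
We recall some terms from \cite{blh1,blh2}. A point $z$ is {\bf efficient} for a function $u$ if $u(z')\geqslant u(z)$ implies $z'\geqslant z$. The function is {\bf quasi-Leontief} if each set $\{z':u(z')\geqslant u(z)\}$ is of the form $\{z':z'\geqslant z^\circ\}$. For a game $\mathcal{G}=(u_i,X_i)_{i\in[n]}$, let $u_i[x_{-i}]$ be the payoff of player $i$ as a function of his own strategy. Let $\mathbb{P}_{\mathcal{G}}(x)$ be the set of the profiles $y$ such that each $y_i$ is efficient for $u_i[x_{-i}]$. A Nash point $x^\star$ is efficient if $x^\star\in\mathbb{P}_{\mathcal{G}}(x^\star)$.

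\begin{cor}\label{games}
Let $\mathcal{G}$ have continuous real payoffs, and let the $X_i$ be nonempty compact metrizable topological inf-semilattices with path connected intervals.

\medskip\noindent
$(1)$ Suppose that the upper level sets of the functions $u_i[x_{-i}]$ are inf-convex. Let $S_i$ be upper and lower semicontinuous maps from $\prod_jX_j$ to $X_i$ with nonempty closed inf-convex values. Then there is $x^\star$ such that $x^\star_i\in\arg\!\max(u_i[x^\star_{-i}];S_i(x^\star))$ for all $i$.

\medskip\noindent
$(2)$ If the functions $u_i[x_{-i}]$ are quasi-Leontief and $\mathbb{P}_{\mathcal{G}}$ has a closed graph, then $\mathcal{G}$ has an efficient Nash point.
\end{cor}

{\it Proof:} In $(1)$ the map $x\mapsto\prod_i\arg\!\max(u_i[x_{-i}];S_i(x))$ has nonempty inf-convex values, and its graph is closed by Berge's Theorem. In $(2)$ each player has exactly one efficient best reply to $x$, namely his least best reply. The map that assigns to $x$ the profile of these replies has a closed graph, since this graph is the intersection of the graphs of $\mathbb{P}_{\mathcal{G}}$ and of the best reply map. In both cases Theorem \ref{kakutani} applies to $\prod_iX_i$.\hfill$\Box$

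\section{Bayesian games}\label{secbayes}

We return to a Bayesian game $\mathcal{B}$, so that $(B1)$--$(B3)$ hold. Given a compatible metric $d_i$ on $A_i$, we give $M_i$ the metric
\[
D_i(b,b')=\int d_i\big(b(t),b'(t)\big)\,d\mu_i(t).
\]
Its topology is that of convergence in measure and does not depend on $d_i$. From now on $t$ denotes a type of the player under consideration, unless we integrate against $\mu$.

\subsection{Monotone strategies and best replies}

The compactness of $M_i$, the function $\Phi_i$ and the contraction of $B_i(s)$ below are due to Reny \cite{reny}. We give the proofs to make it plain that they do not use the continuity of the sup.

\medskip
By Nachbin's separation theorem \cite{nachbin}, if $a\not\leqslant a'$ in $A_i$ then $\varphi(a)>\varphi(a')$ for some continuous isotone $\varphi:A_i\to[0,1]$. Since $A_i\times A_i$ is second countable, a sequence $(\varphi_l)$ of such functions serves for all pairs. This sequence embeds $A_i$ in the Hilbert cube. So a map into $A_i$ is measurable as soon as its compositions with the $\varphi_l$ are.

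The function $\varphi_l(a\vee a')=\min\{\varphi_l(c):c\geqslant a,\ c\geqslant a'\}$ is lower semicontinuous. Hence the sup is a Borel map, and the pointwise sup of two monotone strategies is a monotone strategy. Also, by the finite intersection property, a nonempty compact sup-semilattice with a closed order has a largest element.

\begin{lem}\label{helly}
The space $M_i$ is compact. There is a measurable isotone function $\Phi_i:T_i\to[0,1/2]$ all of whose level sets are null.
\end{lem}

{\it Proof:} Enumerate $T_i^0$ as $t^1,t^2,\dots$. Given a sequence $(b_k)$ of monotone strategies, pass to a subsequence such that $b_k(t^j)\to h_j$ for each $j$. The set
\[
C(t)=\{a\in A_i:a\leqslant h_j\hbox{ whenever }t\leqslant t^j\}
\]
is compact and closed under sup, and it contains the cluster points of $(b_k(t))$. Let $b(t)$ be its largest element. The map $b$ is isotone because $C(t)$ increases with $t$. Let $C_N(t)$ be defined in the same way using only $j\leqslant N$. By compactness $\varphi_l(b(t))=\inf_N\max_{C_N(t)}\varphi_l$, so $b$ is measurable.

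Fix $l$ and put
\[
f^-(t)=\sup\{\varphi_l(h_j):t^j\leqslant t\},\qquad f^+(t)=\inf\{\varphi_l(h_j):t\leqslant t^j\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=1$. The interval $[f^-(t),f^+(t)]$ contains $\varphi_l(b(t))$ and all the cluster points of $\varphi_l(b_k(t))$. If $t\leqslant t^j\leqslant t'$ then $f^+(t)\leqslant f^-(t')$. By $(B1)$ the set $\{f^-<r<f^+\}$ is therefore null for every rational $r$. So $f^-=f^+$ almost everywhere. Since this holds for all $l$, we have $b_k\to b$ almost everywhere.

\medskip\noindent
Let $\Phi_i(t)$ be the sum of $3^{-j}$ over the $j$ with $t^j\leqslant t$. Its value determines this set of indices. The set $T_i^0$ is measurable and null. If a level set had positive measure, it would contain points $t,t'\notin T_i^0$ with $t\leqslant t^j\leqslant t'$ for some $j$. From $\Phi_i(t)=\Phi_i(t')$ we would get $t^j\leqslant t$, hence $t=t^j$, a contradiction.\hfill$\Box$

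\bigskip
For a nonempty finite set $V$, $\lambda\in\Delta(V)$ and $t\in T_i$, let
\[
S_i(\lambda,t)=\big\{v\in V:\lambda_v\geqslant(1-\Phi_i(t))\max_w\lambda_w\big\}.
\]
This is a nonempty subset of $\supp\lambda$ and it increases with $t$.

\begin{lem}\label{splice}
For every family $(b_v)_{v\in V}$ of monotone strategies, the formula
\[
J_i[(b_v)](\lambda)(t)=\bigvee_{v\in S_i(\lambda,t)}b_v(t)
\]
defines a continuous map $J_i[(b_v)]:\Delta(V)\to M_i$.
\end{lem}

{\it Proof:} The right hand side is measurable and isotone in $t$. Let $\lambda^k\to\lambda$. Then $S_i(\lambda^k,t)=S_i(\lambda,t)$ for all large $k$, unless $1-\Phi_i(t)$ is one of the finitely many numbers $\lambda_v/\max_w\lambda_w$. The exceptional types form a null set.\hfill$\Box$

\bigskip
The interim payoff is continuous in the action and measurable in the type. Define the {\bf regret} of an action, and its variation between two profiles, by
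\begin{align*}
\rho_i(a,t,s)&=\max_{a'\in A_i}U_i(a',t,s)-U_i(a,t,s),\\
\theta_i(t,s,s')&=\max_{a\in A_i}|\rho_i(a,t,s)-\rho_i(a,t,s')|.
\end{align*}
Their integrated forms are
\[
R_i(b,s)=\int\rho_i(b(t),t,s)\,d\mu_i(t),\qquad\Theta_i(s,s')=\int\theta_i(t,s,s')\,d\mu_i(t).
\]
For each $t$, the function $\theta_i(t,\cdot,\cdot)$ satisfies the triangle inequality. A strategy $b\in M_i$ belongs to $B_i(s)$ if and only if $R_i(b,s)=0$.

\begin{lem}\label{regret}
$\Theta_i$ is a continuous pseudometric on $M$, and $R_i$ is continuous on $M_i\times M$. In particular $B_i$ has a closed graph. If $B_i(s)$ is nonempty and closed under sup then it is contractible.
\end{lem}

{\it Proof:} We have
\[
\Theta_i(s,s')\leqslant2\int\max_{a\in A_i}\big|u_i(a,s_{-i}(t_{-i}),t)-u_i(a,s'_{-i}(t_{-i}),t)\big|\,d\mu(t).
\]
This shows that $\Theta_i$ does not depend on the choice of representatives. If $s'$ tends to $s$ almost everywhere, the integrand tends to $0$ almost everywhere, since $u_i(\cdot,t)$ is uniformly continuous. A convergent sequence of $M$ has almost everywhere convergent subsequences, so $\Theta_i$ is continuous by dominated convergence. In the same way $R_i(\cdot,s)$ is continuous. The inequality $|R_i(b,s)-R_i(b,s')|\leqslant\Theta_i(s,s')$ then gives the continuity of $R_i$.

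\medskip\noindent
The almost everywhere order of $M_i$ is closed. So if the compact set $B_i(s)$ is nonempty and closed under sup, it has a largest element $\bar b$. For $b\in B_i(s)$ and $r\in[0,1]$, let $H(b,r)$ be equal to $b$ on $\{\Phi_i<r\}$ and to $b\vee\bar b$ elsewhere. This is a monotone best reply. Since $b\vee\bar b=\bar b$ almost everywhere and the level sets of $\Phi_i$ are null, $H$ is continuous. We have $H(b,1)=b$ and $H(b,0)=\bar b$.\hfill$\Box$

\subsection{Monotone Nash points for Bayesian games}

\begin{thm}\label{main}
Let $\mathcal{B}$ be a Bayesian game, satisfying $(B1)$--$(B3)$, such that for each player $i$ at least one of the following conditions holds:

\medskip\noindent
$(1)$ the sup of $A_i$ is continuous and, for all $s\in M$, $B_i(s)$ is nonempty and closed under sup;

\medskip\noindent
$(2)$ $A_i$ is a convex subset of a Hausdorff topological vector space, with the induced topology, its order is a convex subset of $A_i\times A_i$ and, for all $s\in M$, $B_i(s)$ is nonempty and closed under sup;

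\medskip\noindent
$(3)$ for all $s\in M$ there is $b\in B_i(s)$ such that, for almost all $t$,
\begin{equation}\label{harmless}
U_i(a\vee b(t),t,s)\geqslant U_i(a,t,s)\qquad\hbox{for all }a\in A_i.
\end{equation}

\noindent
Then $\Nash(\mathcal{B})\neq\emptyset$.
\end{thm}

{\it Proof:} Assign to each player one condition that he satisfies, and call it his kind. We first choose the metrics $d_i$.

For a player of kind $(1)$ take the metric of Lemma \ref{metric}, with the order reversed. For a player of kind $(3)$ take any compatible metric. For a player of kind $(2)$, recall that a vector topology is defined by continuous F-seminorms. These are subadditive and satisfy $\|cz\|\leqslant\|z\|$ for $|c|\leqslant1$. Countably many of them separate the points of the compact metrizable set $A_i$. We take $d_i(a,a')=\|a-a'\|$, where $\|\cdot\|=\sum_k2^{-k}\min\{1,\|\cdot\|_k\}$ has the same two properties.

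By Lemmas \ref{helly} and \ref{regret}, $d=\sum_i(D_i+\Theta_i)$ is a compatible metric on the compact space $M$. Given $\varepsilon>0$, let $V\subset M$ be the finite set of profiles provided by Theorem \ref{tour}. We fix representatives of these profiles.

\medskip\noindent
Define $y:\Delta(V)\to M$ by
\[
y_i(\lambda)=\left\{\begin{array}{ll}
J_i[(v_i)_{v\in V}](\lambda)&\hbox{if $i$ is of kind $(1)$,}\\[1mm]
\sum_{v\in V}\lambda_vv_i&\hbox{if $i$ is of kind $(2)$,}\\[1mm]
J_i[(b_v)_{v\in V}](\lambda)&\hbox{if $i$ is of kind $(3)$.}
\end{array}\right.
\]
In the last case $b_v\in B_i(v)$ is chosen so that (\ref{harmless}) holds with $s=v$. In the second case $y_i(\lambda)$ is isotone because the order is convex, and it is continuous in $\lambda$ by dominated convergence. With Lemma \ref{splice}, this shows that $y$ is continuous.

Let $G_i(\lambda)=B_i(y(\lambda))$ for the players of kinds $(1)$ and $(2)$, and let $G_i(\lambda)=\{y_i(\lambda)\}$ for those of kind $(3)$. By Lemma \ref{regret} the map $G=\prod_iG_i$ has a closed graph and contractible values. Theorem \ref{tour} gives $\lambda$, $x\in G(\lambda)$ and an enumeration $v^1,\dots,v^N$ of $\supp\lambda$ such that (\ref{short}) holds with $v^{N+1}=x$. We now write $y$ for $y(\lambda)$.

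\medskip\noindent
Let $i$ be of kind $(1)$ or $(2)$. We claim that, for all $t$,
\[
d_i\big(y_i(t),x_i(t)\big)\leqslant\sum_{j=1}^Nd_i\big(v^j_i(t),v^{j+1}_i(t)\big).
\]
For kind $(1)$, apply Lemma \ref{metric} to the subsequence of $v^1,\dots,v^N$ formed by the elements of $S_i(\lambda,t)$, followed by $x$, and use the triangle inequality. For kind $(2)$, use the identity
\[
y_i(t)-x_i(t)=\sum_{j=1}^N(\lambda_{v^1}+\dots+\lambda_{v^j})\big(v^j_i(t)-v^{j+1}_i(t)\big).
\]
Integrating and using (\ref{short}), we obtain for these players
\begin{equation}\label{kind12}
x_i\in B_i(y)\qquad\hbox{and}\qquad D_i(y_i,x_i)\leqslant\varepsilon.
\end{equation}

\medskip\noindent
Let $i$ be of kind $(3)$. For almost all $t$ we have, for all $v\in V$ and $a\in A_i$,
\[
\rho_i(b_v(t),t,v)=0\qquad\hbox{and}\qquad\rho_i(a\vee b_v(t),t,v)\leqslant\rho_i(a,t,v).
\]
Fix such a $t$. Let $w^1,\dots,w^p$ be the elements of $S_i(\lambda,t)$ in the order of the enumeration, and let $w^{p+1}=x$. Put $a_k=b_{w^1}(t)\vee\dots\vee b_{w^k}(t)$, so that $a_p=y_i(t)$. Then $\rho_i(a_1,t,w^1)=0$, and
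\begin{align*}
\rho_i(a_k,t,w^{k+1})&\leqslant\rho_i(a_k,t,w^k)+\theta_i(t,w^k,w^{k+1})&&(k\leqslant p),\\
\rho_i(a_{k+1},t,w^{k+1})&\leqslant\rho_i(a_k,t,w^{k+1})&&(k<p).
\end{align*}
Adding these inequalities and using the triangle inequality for $\theta_i$ gives
\[
\rho_i(y_i(t),t,x)\leqslant\sum_{k=1}^p\theta_i(t,w^k,w^{k+1})\leqslant\sum_{j=1}^N\theta_i(t,v^j,v^{j+1}).
\]
The profiles in the last sum do not depend on $t$. Integrating and using (\ref{short}), we obtain for these players
\begin{equation}\label{kind3}
x_i=y_i\qquad\hbox{and}\qquad R_i(x_i,x)\leqslant\varepsilon.
\end{equation}

\medskip\noindent
Let $\varepsilon$ tend to $0$ along a sequence for which $x$ converges to some $s^\star\in M$. By (\ref{kind12}) and (\ref{kind3}), $y$ also converges to $s^\star$. The continuity of $R_i$ then gives $R_i(s^\star_i,s^\star)=0$ for the players of all three kinds.\hfill$\Box$

\bigskip
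Theorem 4.1 of Reny \cite{reny} is the case in which every player satisfies either $(1)$ with $A_i$ locally complete or $(2)$ with a locally convex vector space. Condition $(3)$ asks nothing of the action space beyond $(B2)$, and it follows from the usual ordinal hypotheses.

\begin{cor}\label{ordinal}
Let $\mathcal{B}$ be a Bayesian game, satisfying $(B1)$--$(B3)$, whose action spaces are lattices. Suppose that, for every player $i$ and every profile $s$ of monotone strategies:

\medskip\noindent
$(1)$ (weak quasi-supermodularity) for all $a,a',t$,
\[
U_i(a,t,s)\geqslant U_i(a\wedge a',t,s)\quad\hbox{implies}\quad U_i(a\vee a',t,s)\geqslant U_i(a',t,s);
\]

\noindent
$(2)$ (weak single crossing) for all $a'\geqslant a$ and $t'\geqslant t$,
\[
U_i(a',t,s)\geqslant U_i(a,t,s)\quad\hbox{implies}\quad U_i(a',t',s)\geqslant U_i(a,t',s).
\]

\noindent
Then $\Nash(\mathcal{B})\neq\emptyset$.
\end{cor}

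{\it Proof:} Fix $i$ and $s$, and let $C(t)$ be the nonempty compact set of the maximizers of $U_i(\cdot,t,s)$. If $a\in C(t)$ then, by $(1)$,
\begin{equation}\label{join}
U_i(a\vee a',t,s)\geqslant U_i(a',t,s)\qquad\hbox{for all }a'\in A_i.
\end{equation}
If moreover $t'\geqslant t$ and $a'\in C(t')$, then $(2)$ gives $a\vee a'\in C(t')$. Taking $t'=t$ shows that $C(t)$ has a largest element $b(t)$, and the general case shows that $b$ is isotone. It is measurable because
\[
\varphi_l(b(t))=\inf_{k\in\mathbb{N}}\max_{a\in A_i}\big(\varphi_l(a)-k\rho_i(a,t,s)\big).
\]
So $b\in B_i(s)$, and (\ref{join}) gives (\ref{harmless}).\hfill$\Box$

\bigskip
Corollary \ref{ordinal} covers action spaces excluded by G.5 already in the plane. For instance,
\[
\big([0,1]\times\{0\}\big)\cup\big(\{0\}\times[0,1]\big)\cup\{(1,1)\}
\]
is a compact lattice for the coordinatewise order. It is not convex and its sup is not continuous.

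\bigskip
The following example shows that the continuity of the sup cannot be deleted from condition $(1)$ of Theorem \ref{main}.

\begin{thm}\label{example}
There is a two player Bayesian game satisfying $(B1)$--$(B3)$, with independent types uniformly distributed on $[0,1]$ and with action spaces contained in $\mathbb{R}^3$, such that every set $B_i(s)$ has exactly one element and $\Nash(\mathcal{B})=\emptyset$.
\end{thm}

{\it Proof:} By a theorem of Knill \cite{knill}, see also \cite{bing}, there is a compact subset of the plane whose cone does not have the fixed point property. Let $Y$ be a copy of this set in the unit sphere of $\mathbb{R}^3$. Let $C=\{ry:0\leqslant r\leqslant1,\ y\in Y\}$, let $f_1:C\to C$ be a continuous map without fixed points, and let $f_2$ be the identity of $C$.

Both players have the action space $A=Y\cup\{0\}$, where $a\leqslant a'$ means that $a=a'$ or $a'=0$. This order is closed, and the sup of two distinct points is $0$. For $c\in C$ let $s_c(t)=c/|c|$ if $t<|c|$, and $s_c(t)=0$ otherwise. The map $c\mapsto s_c$ is a homeomorphism from $C$ onto $M_i$.

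\medskip\noindent
Let $Z_i$ be the compact set of the $(a,t,c)\in A\times[0,1]\times C$ such that $a$ maximizes $a'\mapsto\langle a',f_i(c)\rangle-t|a'|$ on $A$. For $t\neq|f_i(c)|$ the only maximizer is $s_{f_i(c)}(t)$. Choose a smooth function $H_i\geqslant0$ on $\mathbb{R}^7$ whose zero set is $Z_i$. With $j$ the other player, put
\[
u_i(a_1,a_2,t_1,t_2)=-H_i(a_i,t_i,0)-\big\langle\nabla_cH_i(a_i,t_i,t_ja_j),a_j\big\rangle.
\]
This function is continuous. If player $j$ uses $s_c$ with $c=ry$, the interim payoff of player $i$ is
\[
-H_i(a_i,t_i,0)-\int_0^r\frac{d}{dt}H_i(a_i,t_i,ty)\,dt=-H_i(a_i,t_i,c).
\]
His only best reply is therefore $s_{f_i(c)}$. A monotone Nash point $(s_{c_1},s_{c_2})$ would satisfy $c_1=f_1(c_2)$ and $c_2=c_1$, which is impossible.\hfill$\Box$

\bigskip\noindent
{\bf A final remark:} In the game of Theorem \ref{example} the spaces $M_i$ do not have the fixed point property. Yet every Bayesian game on the same types and actions in which both players satisfy condition $(3)$ of Theorem \ref{main} has a monotone Nash point. That part of the theorem is thus not a consequence of a fixed point property of the strategy spaces. It uses Theorem \ref{tour} in a space where there is nothing to average with, and it averages the chosen best replies alone.

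In the other direction, the identity used for the players of kind $(2)$ shows that Theorem \ref{tour} implies the fixed point property of compact metrizable convex sets in Hausdorff topological vector spaces. This is a case of Schauder's conjecture, for which we refer to Cauty \cite{cauty0,cauty}. We claim no novelty for it, and his results are not used above.

\end{document}
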